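# A power-type refinement of Jensen's operator inequality in one and two variables, and its failure in three

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Jensen's inequality with operator weights whose barycenter has commuting coordinates. For a Lipschitz convex function of one or two variables on a compact convex set, we prove that the negative part of the Jensen gap is bounded in norm by a multiple of a fixed power of its positive part. Neither smoothness nor operator convexity is assumed. Through abstract convexity, this gives a lower bound for the norm of the positive part by a power of a remainder, which is the gradient remainder when the function has a globally Lipschitz gradient. The constants do not depend on the Hilbert space. The best exponent for the gradient remainder lies in $[3,4)$ for one variable and in $[4,\infty)$ for two. For three or more variables no exponent works, even with real matrix weights.

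**Keywords:** Jensen's operator inequality; abstract convexity; refinement; stability; hyperrigidity

**Mathematics Subject Classification:** 26B25, 26D15, 46L07, 47A63

## 1. Introduction

For a convex function $f$, points $y_1,\dots,y_n$ and nonnegative weights $a_k$ with sum one, the Jensen gap $\sum a_kf(y_k)-f(\sum a_ky_k)$ is nonnegative. Tinaztepe and Tinaztepe [11] bounded this gap from below by a weighted sum of the squares of $f'(y_k)-f'(\sum a_iy_i)$, for functions of one variable with bounded first and second derivatives. Their tool was an optimality condition from abstract convexity due to Rubinov and Wu [8]. They asked for refinements for nonsmooth functions and in infinite-dimensional settings, and for connections with strong convexity.

We take up these questions when $y_k\in\mathbb R^d$ and the weights are positive operators on a Hilbert space whose sum is the identity. Suppose that the coordinates of $A=\sum y_ka_k$ commute, which is automatic for $d=1$. The gap and the gradient remainder become

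$$G(f)=\sum_k f(y_k)a_k-f(A),\qquad W(f)^2=\Big\|\sum_{j,k}\big(\partial_jf(y_k)-\partial_jf(A)\big)\,a_k\,\big(\partial_jf(y_k)-\partial_jf(A)\big)\Big\|.$$

Even for $d=1$, the inequality $G(f)\ge0$ holds for all weights only if $f$ is operator convex [5]. For a general convex function, a refinement should therefore be a lower bound for the positive part $G(f)_+$. If $\nabla f$ is $M$-Lipschitz and the weights are $N\times N$ matrices, the Rubinov–Wu inequality in a joint eigenbasis of $A$ gives $\operatorname{tr}G(f)\ge W(f)^2/(4M)$. The resulting bound for $\|G(f)_+\|$ disappears as $N\to\infty$.

To our knowledge, the results for general convex functions that are independent of $N$ have been qualitative. Petz [6] settled the equality case for operator convex functions. Brown [4] extended it to all continuous strictly convex functions of one variable, answering a question from Arveson's theory of hyperrigidity [1]. He also obtained a stability statement by a compactness argument, which gives no rate [4, Corollary 2.9]. Scherer [9] extended the equality case to planar convex sets, and Pietrzycki [7] extended it to strictly convex functions of two variables under a regularity assumption. In the other direction, Bilich and Scherer have disproved Arveson's hyperrigidity conjecture for commutative $C^*$-algebras; see the account in [7].

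We determine the dimensions in which a refinement of power type exists. Let the points lie in a convex set of diameter at most $\ell$. For $d\le2$ and every $L$-Lipschitz convex $f$, Theorem 5 gives

$$\|G(f)_-\|\le C\,(L\ell)^{1-\kappa_d}\,\|G(f)_+\|^{\kappa_d},$$

with absolute constants $C$, $\kappa_1>1/2$ and $\kappa_2>0$. Theorem 7 turns this into a refinement for a class of abstract convex functions that includes the nonsmooth strongly convex ones. For a convex $f$ with $M$-Lipschitz gradient on $\mathbb R^d$, $d\le 2$, it reads

$$\|G(f)_+\|\ \ge\ c\,M\ell^2\left(\frac{W(f)}{M\ell}\right)^{p}, \tag{1.1}$$

with absolute constants $c>0$ and $p$. Theorem 9 shows that the scalar exponent $2$ is not available even for $d=1$, and that (1.1) is false for every $p$ when $d\ge3$. The exact values of the best exponents for $d=1,2$ are not determined here.

Brown's method is to cut the spectrum of $A$ into short intervals and use one affine function on each. In quantitative form, this gives $p=4$ on the line and no exponent in the plane (Proposition 13). Our main step is an improvement of the estimate on the line by a power, obtained from a commutator identity applied at many scales. Slicing converts this gain into the two-variable theorem.

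Section 2 fixes the notation, Section 3 contains the main results, and Section 4 gives the examples that limit the exponent.

## 2. Preliminaries

Throughout, $U\subset\mathbb R^d$ is a compact convex set of diameter at most $\ell$, and $\chi_S$ is the indicator function of $S$. A scalar also denotes the corresponding multiple of the identity. We write $a\lesssim b$ for $a\le Cb$, where $C$ is absolute unless stated otherwise.

**Definition 1.** A *Jensen system* on $U$ consists of an isometry $V:H\to H'$ between Hilbert spaces and commuting self-adjoint operators $B=(B_1,\dots,B_d)$ on $H'$, with joint spectrum in $U$, such that the operators $A_j=V^*B_jV$ commute. For a bounded Borel function $u:U\to\mathbb R$, put

$$G(u)=V^*u(B)V-u(A),\qquad R_u=u(B)V-Vu(A).$$

For differentiable $f$, put $W(f)^2=\|\sum_jR_{\partial_jf}^*R_{\partial_jf}\|$.

Testing with affine functions shows that the joint spectrum of $A$ lies in $U$. We denote its spectral measure by $E$. The setting of the introduction is the case $H'=H^n$, $V\psi=(a_k^{1/2}\psi)_k$ and $B=\operatorname{diag}(y_k)$.

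Both $G(u)$ and $R_u$ are linear in $u$. The first vanishes on affine functions and the second on constants. For $R_j=B_jV-VA_j$, we have

$$V^*R_j=0,\qquad R_j^*R_j=G(y_j^2). \tag{2.1}$$

For a Borel set $S$, restricting $V$ to $E(S)H$ gives another Jensen system, in which $G(u)$ is replaced by its compression. We call it the *restriction to $S$*.

**Lemma 2.** (a) [4, Corollary 1.2] *If $X\ge0$ and $F=\sum F_i$ is a finite sum of mutually orthogonal projections, then $\|FXF\|\le\sum\|F_iXF_i\|$.*

(b) *If $u\ge0$ on $U$ and $u\le\delta$ on $S$, then $E(S)G(u)E(S)\ge-\delta$. If also $G(u)\le\gamma$ with $\gamma\ge 0$, then $\|u(B)^{1/2}VE(S)\|^2\le\gamma+\delta$.*

*Proof.* Part (a) follows from $\|FXF\|=\|X^{1/2}FX^{1/2}\|$. Part (b) follows from $0\le V^*u(B)V=G(u)+u(A)$. □

We use the following form of abstract convexity.

**Definition 3.** Let $w:U\to\mathbb R$ be a Borel function. We call $f:U\to\mathbb R$ *$(w,L)$-convex* if for every $x\in U$ there is an affine function $\alpha_x$ with $|\nabla\alpha_x|\le L$ and $\alpha_x(x)=f(x)$, such that

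$$f(y)\ge\alpha_x(y)+\big(w(y)-w(x)\big)^2,\qquad y\in U. \tag{2.2}$$

Thus $f$ is the upper envelope of the elementary functions on the right of (2.2). It is also convex and $L$-Lipschitz. There are two basic cases.

First, let $f$ be convex with $M$-Lipschitz gradient on $\mathbb R^d$. The Rubinov–Wu inequality [8], applied to $f$ minus its tangent at $x$, gives

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac1{4M}|\nabla f(y)-\nabla f(x)|^2. \tag{2.3}$$

Hence, after subtraction of a linear function, $f$ is $(\partial_jf/\sqrt{4M},\,M\ell)$-convex on $U$ for each $j$.

Second, if $f$ is $L$-Lipschitz on $U$ and $f-\sigma|y|^2$ is convex with $\sigma>0$, then $f$ is $(\sqrt\sigma\,y_j,\,L)$-convex for each $j$.

The examples will use the following extension theorem.

**Theorem 4.** [2, Theorem 2.4] *Let $S\subset\mathbb R^d$, $f:S\to\mathbb R$ and $g:S\to\mathbb R^d$ satisfy*

$$f(y)-f(x)-\langle g(x),y-x\rangle\ge\frac1{2M}|g(y)-g(x)|^2,\qquad x,y\in S.$$

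*Then $f$ has a convex extension to $\mathbb R^d$ whose gradient is $M$-Lipschitz and equals $g$ on $S$.*

## 3. Main results

**Theorem 5.** *There are absolute constants $C$ and $\kappa_1\in(1/2,1)$ such that the following holds, with $\kappa_2=(2\kappa_1-1)/3$. If $d\in\{1,2\}$ and $f:U\to\mathbb R$ is convex and $L$-Lipschitz, then every Jensen system on $U$ satisfies*

$$\|G(f)_-\|\le C\,(L\ell)^{1-\kappa_d}\,\|G(f)_+\|^{\kappa_d}.$$

Extend $f$ to an $L$-Lipschitz convex function on $\mathbb R^d$ and rescale so that $L=\ell=1$. Then $\|G(f)\|\le1$. It suffices to show that, for $0<\gamma<1/2$,

$$P:=\gamma-G(f)\ge0\quad\Longrightarrow\quad\|P\|\lesssim\gamma^{\kappa_d}. \tag{3.1}$$

### 3.1. Passing from an interval to a subinterval

Let $d=1$ and write $R=R_1$. By uniform approximation on $U$ and a further rescaling by absolute factors, we may assume that $U\subset I_0=[0,1)$, that $f$ is smooth with $f''>0$, and that the measure $\nu=f''\,dy$ has total mass at most $1$.

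For a half-open interval $I$ with center $c_I$, let $f_I$ be $f$ minus its tangent at $c_I$. Put

$$\delta(I)=|I|\,\nu(I),\qquad N_I(y)=\delta(I)+\nu(I)|y-c_I|+f_I(y).$$

Note that $0\le f_I\le\delta(I)$ on $I$. Fix a Borel set $S$, to be chosen later, and define

$$\mathcal E_I=\nu(I)^2R^*N_I(B)^{-1}R+R_{f_I}^*N_I(B)^{-1}R_{f_I}+P,$$

$$E_I=E(I\cap S),\qquad\Delta(I)=\|E_I\mathcal E_IE_I\|.$$

Let $\rho=1/2000$ and let $m\ge16/\rho$ be an integer. The *children* of $I$ are its $m$ equal half-open subintervals. We call $I$ *uniform* if

$$|\nu(J)-\nu(I)/m|\le\nu(I)/m^2$$

for every child $J$. A child $J$ is *regular* if $I$ is uniform and $\operatorname{dist}(J,\mathbb R\setminus I)\ge\rho|I|$. All other children are *irregular*. We always have $\delta(I)/\delta(J)\ge m$, and for a regular child $\delta(I)/\delta(J)\le2m^2$.

**Lemma 6.** *There is an absolute choice of $m$ for which the following hold for all $S$ and $I$.*

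(a) *If $I$ is uniform, then $\Delta(I)\lesssim\gamma+\delta(I)$.*

(b) *The interval $I$ has a child $J$ with $\Delta(I)\le(\delta(I)/\delta(J))^{\theta}\Delta(J)$, where $\theta=1/4$ if $J$ is regular and $\theta=2$ if $J$ is irregular.*

*Proof.* The implied constants in this proof do not depend on $m$.

Suppose first that $I$ is uniform. An affine change of variable leaves $\mathcal E_I$ unchanged, and $\mathcal E_I$ is homogeneous in $(f,\gamma)$. So we may temporarily assume $|I|=1$ and $\nu(I)=2$. Put $\varepsilon=1/m$, $O=\mathbb R\setminus I$ and $n(y)=1+|y-c_I|$. Summing over the children between two points, of which at most two are incomplete, gives

$$|f'(y)-f'(x)-2(y-x)|\le8\varepsilon,\qquad x,y\in I. \tag{3.2}$$

Let $\operatorname{dist}(x,O)\ge\rho$. Integrating (3.2) up to distance $\rho$ and using convexity beyond it, we get

$$f(y)-f(x)-f'(x)(y-x)\ge\tfrac12|y-x|\min(|y-x|,\rho)\quad\text{if }|y-x|\ge16\varepsilon. \tag{3.3}$$

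With $x=c_I$, this gives $N_I\lesssim\delta(I)+f_I$. Each of the functions $k=\nu(I)(y-c_I)$ and $k=f_I$ satisfies $|k|\le N_I$ everywhere and $|k|\le\delta(I)$ on $I$. Therefore

$$\|N_I(B)^{-1/2}R_kE_I\|\le\|N_I(B)^{1/2}VE_I\|+\delta(I)^{1/2}.$$

Lemma 2(b), applied to $f_I$, now proves (a).

For (b), let $D$ be the maximum of $\Delta(J)$ over the regular children, and let $E_{\rm reg}$ be the sum of their projections $E_J$. We claim that, for large $m$,

$$\|E_{\rm reg}\mathcal E_IE_{\rm reg}\|\lesssim D\log m. \tag{3.4}$$

Let $\eta$ be a small absolute constant, to be chosen in Step 3, and let $m\ge1/\eta$. Divide the regular children into $O(1/\eta)$ families, each consisting of pairwise nonadjacent intervals inside an interval of length $\eta$. By Lemma 2(a), it suffices to prove (3.4) for the sum $F$ of the $E_J$ in one family.

Translate so that $0$ is the center of a member of this family, and subtract an affine function so that $f(0)=f'(0)=0$. Then $\|AF\|\le\eta$, and $1+|y|\lesssim f(y)$ on $O$ by (3.3). Let $u$ be the continuous function that equals $f-y^2$ on $I$ and is constant on each half-line of $O$. By (3.2), $u$ is $8\varepsilon$-Lipschitz and $|u|\le8\varepsilon$.

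*Step 1: one child.* Let $J$ belong to the family, and put $Q=\{y:|y-c_J|<16\varepsilon\}\subset I$. Since $\nu(J)\ge\varepsilon$ and $N_J\lesssim\varepsilon^2$ on $Q$,

$$\|\chi_Q(B)RE_J\|\lesssim\sqrt D,\qquad\|\chi_Q(B)R_{f_J}E_J\|\lesssim\varepsilon\sqrt D. \tag{3.5}$$

Outside $Q$, (3.3) gives $f_J\ge128\varepsilon^2$ and $N_J\lesssim f_J$. On $J$ we have $f_J\le3\varepsilon^2$. For $Y=(\chi_{Q^c}f_J^{1/2})(B)VE_J$,

$$(\chi_{Q^c}f_J^{-1/2})(B)R_{f_J}E_J=Y-(\chi_{Q^c}f_J^{-1})(B)\,Y\,f_J(A)E_J.$$

The left side has norm $\lesssim\sqrt D$, and the last term has norm at most $3\|Y\|/128$. Hence

$$\|(\chi_{Q^c}f_J^{1/2})(B)VE_J\|\lesssim\sqrt D. \tag{3.6}$$

We deduce that

$$\|n(B)^{-1/2}RE_J\|\lesssim\sqrt D,\qquad\|n(B)^{1/2}R_uE_J\|\lesssim\varepsilon\sqrt D. \tag{3.7}$$

For the parts outside $Q$, write $R_k=(k(B)-k(c_J))V-V(k(A)-k(c_J))$ with $k=y$ or $k=u$, and estimate the two terms separately by (3.6). This is possible because, for $r=|y-c_J|\ge16\varepsilon$, we have

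$$r^2/n(y)\lesssim f_J(y),\qquad n(y)\min(r,1)^2\lesssim f_J(y),$$

and both $|u(y)-u(c_J)|$ and $\sup_J|u-u(c_J)|$ are at most $8\varepsilon\min(r,1)$.

For the parts inside $Q$, use (3.5). On $I$, the function $u$ equals $f_J-(y-c_J)^2$ plus an affine function of slope at most $8\varepsilon$ in absolute value, and $R_{(y-c_J)^2}=(B-c_J)R+R(A-c_J)$. This proves (3.7).

*Step 2: two children.* From $AV^*=V^*B-R^*$ and $V^*R=0$, we obtain the identity

$$AG(u)-G(u)A=R_u^*R-R^*R_u.$$

By (3.7), each block $E_J(\cdot)E_{J'}$ of the right side has norm $\lesssim\varepsilon D$.

If $A'\ge a+g$ and $A''\le a$ are self-adjoint and $g>0$, then

$$Z=\int_0^\infty e^{-sA'}(A'Z-ZA'')e^{sA''}\,ds,$$

so $\|Z\|\le\|A'Z-ZA''\|/g$. Thus distinct members of the family satisfy

$$\|E_JG(u)E_{J'}\|\lesssim\frac{\varepsilon D}{\operatorname{dist}(J,J')}.$$

Write $\operatorname{off}Z=FZF-\sum_JE_JZE_J$. The Schur test for block matrices gives

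$$\|\operatorname{off}G(u)\|\lesssim D\log m. \tag{3.8}$$

*Step 3: comparison with the square.* Consider the positive operator

$$X=F\big[R^*\chi_I(B)R+V^*(\chi_Of)(B)V+P\big]F.$$

Write $f=y^2+u+\chi_O\,(f-y^2-u)$, use (2.1), and expand $R^*\chi_O(B)R$. The equation $\gamma=G(f)+P$ becomes

$$\gamma F=X+FG(u)F+FZF,$$

where

$$Z=-V^*(\chi_Ou)(B)V-AV^*B\chi_O(B)V-V^*B\chi_O(B)VA+AV^*\chi_O(B)VA.$$

Since $1+|y|\lesssim f$ on $O$, we have $\|FZF\|\lesssim(\varepsilon+\eta)\|X\|$, with a constant independent of $\eta$. As $\varepsilon\le\eta$, we can fix $\eta$ so that $\|FZF\|\le\|X\|/4$.

The map $\operatorname{off}$ annihilates $\gamma F$ and has norm at most $2$. Hence (3.8) gives

$$\|\operatorname{off}X\|\le CD\log m+\tfrac12\|X\|.$$

On $O$ we have $f\lesssim f_J+n\lesssim f_J$. So (3.6), (3.7) and $\|E_JPE_J\|\le D$ show that the diagonal blocks of $X$ have norm $\lesssim D$. It follows that $\|X\|\lesssim D\log m$.

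*Step 4: the operator $\mathcal E_I$.* Let $k$ be either of the two functions used in (a). On $O$ we have $|k|\le N_I\lesssim f$, and $|k|\le2\le\inf N_I$ on $I$. Therefore

$$\|(\chi_ON_I^{-1/2})(B)R_kF\|^2\lesssim\|X\|.$$

On $I$, the function $k$ is a linear combination of $1,y,y^2,u$ with bounded coefficients. We have $\|\chi_I(B)RF\|^2\le\|X\|$ and $R_{y^2}=BR+RA$. Also $\|R_uF\|^2\lesssim m\varepsilon^2D\le D$ by (3.7) and Lemma 2(a). Together with $\|FPF\|\le\|X\|$, these bounds give $\|F\mathcal E_IF\|\lesssim\|X\|+D$. This proves (3.4).

*Step 5: the irregular children.* Now let $I$ be arbitrary and let $J$ be a child. Since $f_J\le f_I+\nu(I)|y-c_J|$, we have $N_J\le2N_I$. Also $R_{f_I}=R_{f_J}+sR$ for a number $s$ with $|s|\le\nu(I)$. Hence

$$\mathcal E_I\le6\Big(\frac{\nu(I)}{\nu(J)}\Big)^2\mathcal E_J=\frac6{m^2}\Big(\frac{\delta(I)}{\delta(J)}\Big)^2\mathcal E_J.$$

Lemma 2(a) and (3.4) yield

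$$\Delta(I)\le C\log m\max_{J\text{ regular}}\Delta(J)+\frac6m\max_{J\text{ irregular}}\Big(\frac{\delta(I)}{\delta(J)}\Big)^2\Delta(J),$$

where the first term is absent if $I$ is not uniform. Choosing $m$ so large that $2C\log m\le m^{1/4}$ proves (b). □

### 3.2. Proof of Theorem 5 in one variable

Fix $m$ as in Lemma 6, and consider $I_0$ and its descendants. Define $b(I_0)=1$. For a child $J$ of $I$, put $b(J)=b(I)$ if $J$ is regular, and $b(J)=b(I)\delta(I)/\delta(J)$ otherwise. Thus $b\delta$ is unchanged at an irregular step and decreases by a factor of at most $2m^2$ at a regular step.

We first show that, for some absolute $t\in(0,1/4]$,

$$\sum_{J\text{ child of }I}\delta(J)^{1/2}b(J)^t\le m^{t/40}\,\delta(I)^{1/2}b(I)^t. \tag{3.9}$$

This is a Hellinger affinity estimate of a standard kind. Put $q_J=\nu(J)/\nu(I)$, so that $\delta(J)/\delta(I)=q_J/m$. We have $\sum(q_J/m)^{1/2}\le1$, with equality only when all $q_J$ equal $1/m$.

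For nonuniform $I$, the vector $(q_J)$ stays in a fixed compact set that does not contain this equality case. Hence $\sum(q_J/m)^{1/2-t}\le1$ for all sufficiently small $t$, which gives (3.9).

For uniform $I$, there are at most $4\rho m$ irregular children, and $1/(2m)\le q_J\le2/m$. For small $t$, the left side of (3.9) divided by $\delta(I)^{1/2}b(I)^t$ is at most

$$1+4\rho m\cdot\frac2m\big((2m^2)^t-1\big)\le1+32\rho t\log m\le m^{t/40}.$$

This proves (3.9).

If $\delta(I_0)\le\gamma^{19/20}$, Lemma 2(b) gives $\|P\|\le2\gamma^{19/20}$. Assume therefore that $\delta(I_0)>\gamma^{19/20}$. Call the maximal descendants with $\delta\le\gamma$ *leaves*. In generation $k$ we have $\delta\le m^{-k}$, so the leaves form a finite partition of $I_0$. Their parents lie in generations with $m^k<1/\gamma$.

Call a leaf *exceptional* if its parent $I$ satisfies $b(I)\delta(I)>\gamma^{19/20}$. Such a parent has

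$$\delta(I)^{1/2}b(I)^t=\delta(I)^{1/2-t}\big(b(I)\delta(I)\big)^t>\gamma^{1/2-t/20}.$$

By (3.9), the sum of $\delta^{1/2}b^t$ over each of the generations in question is at most $\gamma^{-t/40}$. The number of exceptional leaves is therefore $\lesssim\gamma^{-1/2+t/40}\log(1/\gamma)$. By Lemma 2(b), the compression of $P$ to each leaf has norm at most $2\gamma$.

Let $S$ be the union of the other leaves, and suppose that $\Delta(I_0)>0$. Apply Lemma 6(b) repeatedly, starting from $I_0$. All intervals in the resulting chain have $\Delta>0$, so they meet $S$. Hence the chain reaches a leaf that is not exceptional.

At the parent of this leaf, $b\delta\le\gamma^{19/20}<\delta(I_0)$. So the chain from $I_0$ to this parent contains a regular step. Let $I$ be the interval from which the last such step starts. Then $I$ is uniform, $\delta(I)>\gamma$ and $b(I)\delta(I)\le2m^2\gamma^{19/20}$. Both parts of Lemma 6 give

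$$\|E(S)PE(S)\|\le\Delta(I_0)\le b(I)^2\delta(I)^{-1/4}\Delta(I)\lesssim\big(b(I)\delta(I)\big)^2\delta(I)^{-5/4}\lesssim\gamma^{13/20}.$$

By Lemma 2(a),

$$\|P\|\lesssim\gamma^{13/20}+\gamma^{1/2+t/40}\log(1/\gamma).$$

This proves (3.1) with $\kappa_1=1/2+t/50$. □

### 3.3. Proof of Theorem 5 in two variables

Put $r=\gamma^{(1+\kappa_1)/3}$ and $h=\gamma/r\le1$. For each $x\in U$, choose a supporting affine function $\alpha_x$ of $f$ at $x$. Call $x$ *flat* if $f-\alpha_x\le\gamma$ at the four points $x\pm he_i$.

For a flat point, convexity gives $0\le f-\alpha_x\le\gamma$ on the $\ell^1$-ball of radius $h$ about $x$. By choosing a maximal $h$-separated set of flat points, we cover all flat points with $\lesssim h^{-2}$ such balls. On each ball, the compression of $P$ has norm at most $2\gamma$.

Let $x$ not be flat. By symmetry, suppose that $(f-\alpha_x)(x+he_2)>\gamma$. Choose $g\in r\mathbb Z$ with $0\le g-\partial_2\alpha_x\le r$. The convex function

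$$\psi(s)=f(x+se_2)-f(x)-gs$$

satisfies $\psi(0)=0$, $\psi(h)>0$ and $\psi(s)\ge-(g-\partial_2\alpha_x)s$. Thus $\psi\ge0$ outside $[0,h]$, and $\psi\ge-\gamma$ everywhere. It follows that

$$\varphi_g(y_1)=\inf_{y_2}\big(f(y_1,y_2)-gy_2\big)$$

is finite, convex and $1$-Lipschitz. The function $u_g(y)=f(y)-gy_2-\varphi_g(y_1)$ is nonnegative, and $x$ lies in the closed set $S_g=\{u_g\le\gamma\}$. Since $|g|\le2$, the points that are not flat are covered by $\lesssim1/r$ sets of this form, counting both coordinate directions.

In the restriction to $S_g$, we have $G(f)=G(\varphi_g)+G(u_g)$ and $G(u_g)\ge-\gamma$. Hence $G(\varphi_g)\le2\gamma$. The one-variable theorem, applied to $B_1$ and the restricted isometry, gives $G(\varphi_g)\ge-C\gamma^{\kappa_1}$. So the compression of $P$ to $S_g$ has norm $\lesssim\gamma^{\kappa_1}$.

Making the cover disjoint and applying Lemma 2(a), we obtain

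$$\|P\|\lesssim\frac{\gamma}{h^2}+\frac{\gamma^{\kappa_1}}r=2\gamma^{(2\kappa_1-1)/3}.$$

This completes the proof of Theorem 5. □

### 3.4. The refinement

**Theorem 7.** *Let $d\in\{1,2\}$ and $p>2/\kappa_d$. There is $c_p>0$ such that, for every $(w,L)$-convex function $f$ and every Jensen system on $U$,*

$$\|G(f)_+\|\ge c_p\,L\ell\left(\frac{\|w(B)V-Vw(A)\|}{\sqrt{L\ell}}\right)^p.$$

*Proof.* Rescale so that $L=\ell=1$. By (2.2), after adding a constant to $w$ we may assume that $0\le w<2$. Let $G(f)\le\gamma$ with $0<\gamma\le1$, and put $\tau=\gamma^{\kappa_d/2}$.

Let $Z$ be an interval with $S=w^{-1}(Z)$ nonempty, and consider the partial envelope $\tilde f=\sup_{x\in S}\alpha_x$. It is convex and $1$-Lipschitz, it equals $f$ on $S$, and $f-\tilde f\ge\operatorname{dist}(w,Z)^2$ by (2.2). In the restriction to $S$,

$$G(f)-G(\tilde f)=V^*(f-\tilde f)(B)V\ge0.$$

Thus $G(\tilde f)\le\gamma$ there, and Theorem 5 gives $G(\tilde f)\ge-C\tau^2$. With $B'=w(B)$ and $A'=w(A)$, we conclude that

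$$\|\operatorname{dist}(B',Z)\,V\chi_Z(A')\|\lesssim\tau. \tag{3.10}$$

This also holds, trivially, when $S$ is empty.

Let $\mathcal D_k$ be the partition of $[0,2)$ into $2^k$ equal intervals. Write $3Z$ for the union of $Z$ and its two neighbors of the same length, and $\hat Z$ for the dyadic parent of $Z$. Put

$$V_k=\sum_{Z\in\mathcal D_k}\chi_{3Z}(B')V\chi_Z(A').$$

Then $V_0=V$, and

$$V_{k-1}-V_k=\sum_{Z\in\mathcal D_k}\chi_{3\hat Z\setminus3Z}(B')V\chi_Z(A').$$

Each term $Y$ of this sum has norm $\lesssim\tau/|Z|$ by (3.10). Both spectral sets lie in $3\hat Z$, so $\|B'Y-YA'\|\lesssim\tau$.

The terms split into a bounded number of groups, within which both the initial spaces and the ranges are mutually orthogonal. The same bound therefore holds for $Y=V_{k-1}-V_k$. Similarly, $\|B'V_k-V_kA'\|\lesssim2^{-k}$. Hence $\|R_w\|\lesssim k\tau+2^{-k}$ for every $k$. This gives $\|R_w\|\lesssim\tau\log(2/\tau)\le C_p\gamma^{1/p}$. □

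The two cases following Definition 3 give the next statement.

**Corollary 8.** *Let $d\in\{1,2\}$ and $p>2/\kappa_d$. The following hold for every Jensen system on $U$, with $c>0$ depending only on $p$.*

(a) *If $f$ is convex with $M$-Lipschitz gradient on $\mathbb R^d$, then (1.1) holds.*

(b) *If $f$ is $L$-Lipschitz on $U$ and $f-\sigma|y|^2$ is convex with $\sigma>0$, then*

$$\|G(f)_+\|\ge c\,L\ell\left(\frac{\sigma}{L\ell}\max_j\|V^*B_j^2V-A_j^2\|\right)^{p/2}.$$

Part (b) needs no differentiability. For strongly convex Lipschitz functions, it gives a rate in Brown's stability statement [4, Corollary 2.9] and extends that statement to two variables.

Let $p_d$ be the infimum of the exponents $p$ for which (1.1) holds, with some $c=c(d,p)>0$, for all convex functions with $M$-Lipschitz gradient on $\mathbb R^d$ and all Jensen systems. Put $p_d=\infty$ if there is no such exponent.

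**Theorem 9.** *We have*

$$3\le p_1<4\le p_2<\infty,\qquad p_d=\infty\quad\text{for }d\ge3.$$

*The lower bounds remain valid if one allows only finitely many real matrix weights for which $G(f)$ is a positive multiple of the identity.*

The upper bounds follow from Corollary 8. The lower bounds are proved in Examples 11 and 12.

## 4. Examples and comparisons

We construct the weights by duality with positive semidefinite matrix pencils. Such pencils were used to prove hyperrigidity in [10]. Step 2 below is a quantitative relative of the fact that a pencil describing a polyhedron splits along its facets; see [3].

**Lemma 10.** *Let $d\le3$, $M\ge1$, $0<h\le1$ and $0<\gamma<1/2$. Let $f$ be convex with $M$-Lipschitz gradient on $\mathbb R^d$, with $f(0)=0$ and $f(y)\ge(|y|-M)_+^2$. Let $x_1,\dots,x_N$ lie in an affine subspace of dimension at most two, with $|x_i|\le M$ and $|x_i-x_j|\ge\sqrt\gamma$ for $i\ne j$. Suppose that $f$ is affine on each segment $[x_i-he_1,x_i+he_1]$, that the slopes $s_i=\partial_1f(x_i)$ are distinct, and that*

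$$\max_j\sum_{i\ne j}\frac{|x_i-x_j|^2}{h^2(s_i-s_j)^2}\le\frac{1}{\gamma\log(1/\gamma)}. \tag{4.1}$$

*Then there are finitely many points $y_k$ with $|y_k|\le C$, and real positive semidefinite $N\times N$ matrices $a_k$ whose sum is the identity, such that*

$$A=\operatorname{diag}(x_1,\dots,x_N),\qquad G(f)=\gamma,\qquad W(f)^2\ge N\gamma/C.$$

*Here $C$ depends only on $M$.*

*Proof.* Implied constants may depend on $M$. Let

$$K=\{(y,z):f(y)\le z\le z_*\}.$$

This is a compact set, and each of its points is a convex combination of two points of the graph of $f$ in $K$. We take $z_*=z_*(M)$ so large that $K$ contains all points of the epigraph used below.

Fix $y_*$ with $f(y_*)=z_*$. Since $|\nabla f(y_*)|\ge z_*/(M+\sqrt{z_*})$, we may also assume that $|\nabla f(y_*)-\nabla f(x_i)|\ge1$ for all $i$. Put $q_i=(x_i,f(x_i)+\gamma)$.

Let $T(y,z)$ be an affine function with values in the real symmetric $N\times N$ matrices. Suppose that $T\ge0$ on $K$ and $T(q_i)_{ii}=1$ for all $i$. We show that

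$$\|T(y_*,z_*)\|\lesssim1/\gamma. \tag{4.2}$$

Write $T_i=T(x_i,f(x_i))$, $Z=\partial_zT$ and $\Lambda=\|Z\|+1/\gamma$. From $T(q_i)\pm\gamma Z\ge0$, we get $|Z_{ii}|\le1/\gamma$ and $(T_i)_{ii}\le2$.

*Step 1: a local bound.* Fix $i$ and $\sqrt\gamma\le r\le4M$. Let $\Pi$ be the coordinate projection onto $\{j:|x_j-x_i|\le r\}$. Its rank is $\lesssim r^2/\gamma\le r^2\Lambda$. We claim that

$$\mu:=\|\Pi T_i\Pi\|\lesssim r^2\Lambda. \tag{4.3}$$

For $1\le a\le d$, put $Y_a=\partial_aT+\partial_af(x_i)Z$. The Lipschitz bound on $\nabla f$ gives $T_i\pm6rY_a+36Mr^2Z\ge0$. Hence

$$\|\Pi Y_a\Pi\|\le\frac\mu{6r}+6Mr\Lambda. \tag{4.4}$$

For $|x_j-x_i|\le r$, we have

$$T_j=T_i+\sum_a(x_j-x_i)_aY_a+\beta_jZ,\qquad 0\le\beta_j\le Mr^2.$$

In particular, $\|\Pi T_j\Pi\|\lesssim\mu+r^2\Lambda$.

Let $X$ be the matrix whose $j$th row is the $j$th row of $\Pi T_j\Pi$. By positivity, this row has squared length at most $\|\Pi T_j\Pi\|(T_j)_{jj}$. Therefore

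$$\|X\|^2\lesssim r^2\Lambda(\mu+r^2\Lambda).$$

The difference $X-\Pi T_i\Pi$ is a sum of the matrices $\Pi Y_a\Pi$ and $\Pi Z\Pi$, multiplied on the left by diagonal matrices of norms at most $r$ and $Mr^2$, respectively. By (4.4), its norm is at most $\mu/2+19Mr^2\Lambda$. Thus $\mu\lesssim r^2\Lambda+\sqrt{r^2\Lambda\mu}$, which proves (4.3).

*Step 2: the segments.* Put $H_i=h(\partial_1T+s_iZ)$. Positivity at the ends of the $i$th segment gives $T_i\pm H_i\ge0$. Also $H_i-H_j=h(s_i-s_j)Z$.

For a unit vector $\xi\in\mathbb R^N$, let $v_i$ have coordinates $\xi_j/(h(s_i-s_j))$ for $j\ne i$, and $0$ for $j=i$. Then

$$\Big|\sum_{i\ne j}\xi_i\xi_jZ_{ij}\Big|=2\Big|\sum_i\xi_i(H_iv_i)_i\Big|\lesssim\Big(\sum_i\langle T_iv_i,v_i\rangle\Big)^{1/2},$$

because $|(H_iv_i)_i|^2\le(T_i)_{ii}\langle T_iv_i,v_i\rangle$.

Split $v_i$ according to the $O(\log(1/\gamma))$ dyadic annuli about $x_i$, and apply (4.3) to each part. Together with (4.1), this gives

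$$\sum_i\langle T_iv_i,v_i\rangle\lesssim\Lambda\log(1/\gamma)\sum_j\xi_j^2\sum_{i\ne j}\frac{|x_i-x_j|^2}{h^2(s_i-s_j)^2}\le\frac\Lambda\gamma.$$

Hence $\Lambda\lesssim1/\gamma+\sqrt{\Lambda/\gamma}$, so $\Lambda\lesssim1/\gamma$. Now (4.3) and (4.4), with $r=2M$, prove (4.2).

*Step 3: separation.* Let $T$ be any affine symmetric-matrix function that is positive semidefinite on $K$. Add a small multiple of the identity, normalize by a diagonal congruence, apply (4.2), and pass to the limit. With $\mathbf 1=(1,\dots,1)^T$, we obtain

$$c\gamma\,\langle T(y_*,z_*)\mathbf 1,\mathbf 1\rangle\le\sum_iT(q_i)_{ii}, \tag{4.5}$$

where $c=c(M)>0$.

Consider the convex cone of finite sums $\sum_k(1,y_k,f(y_k))\otimes a_k$ with $f(y_k)\le z_*$ and $a_k\ge0$. It is closed, since the elements whose first component has trace one form a compact base. Its dual cone consists of the pencils $T$ just considered. So (4.5) says that the cone contains

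$$\big(1,\,A,\,f(A)+\gamma\big)-c\gamma\,(1,y_*,z_*)\otimes\mathbf 1\mathbf 1^T,\qquad A=\operatorname{diag}(x_i).$$

Adding the point $y_*$ with weight $c\gamma\mathbf 1\mathbf 1^T$ gives weights with barycenter $A$ and gap $\gamma$. The contribution of this point to the sum defining $W(f)^2$ has rank at most $d$ and trace

$$c\gamma\sum_i|\nabla f(y_*)-\nabla f(x_i)|^2\ge c\gamma N.$$

The lemma follows. □

In both examples below, Theorem 4 supplies a convex function that vanishes at $0$ together with its gradient. Adding $(|y|-M)_+^2$, for a sufficiently large $M$, gives the growth required in Lemma 10 and does not change the prescribed data.

**Example 11.** Let $d=1$, $x_i=(i-1)/N$ and $h=1/(4N)$. On $[x_i-h,x_i+h]$, prescribe $f(y)=2x_iy-x_i^2$, with slope $s_i=2x_i$. For $y$ in the $i$th segment and $y'$ in the $j$th,

$$f(y)-f(y')-s_j(y-y')=(x_i-x_j)^2+2(x_i-x_j)(y-x_i)\ge\tfrac18(s_i-s_j)^2.$$

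So Theorem 4 applies with a constant independent of $N$.

The sum in (4.1) is at most $4N^3$, so for large $N$ we may take $\gamma=N^{-3}(\log N)^{-2}$. Lemma 10 gives

$$G(f)=N^{-3}(\log N)^{-2},\qquad W(f)\gtrsim(N\log N)^{-1},$$

with $M$ and $\ell$ fixed. Hence $p_1\ge3$.

**Example 12.** Let $d\in\{2,3\}$ and $0<\lambda<1/2$. Constants may depend on $\lambda$. Let $\iota$ be a bijection from $\{0,1\}^{d-1}$ to $\{0,\dots,2^{d-1}-1\}$ with $\iota(0)=0$. For digits $\omega_k\in\{0,1\}^{d-1}$, put

$$x=\sum_{k\ge0}\lambda^k\omega_k,\qquad s(x)=\sum_{k\ge0}\lambda^{2k}\iota(\omega_k).$$

The points $x$ form a Cantor set $\mathcal C\subset\mathbb R^{d-1}$ of dimension $\beta=(d-1)\log2/\log(1/\lambda)$. The function $s$ is modeled on Whitney's function that is not constant on a set of its critical points [12]. If the digits of $x$ and $x'$ first differ at position $k$, then $\lambda<1/2$ gives

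$$|x-x'|\asymp\lambda^k,\qquad|s(x)-s(x')|\asymp\lambda^{2k}. \tag{4.6}$$

On $[-1,1]\times\mathcal C$, prescribe $f(t,x)=|x|^2+\varepsilon t\,s(x)$, with gradient $(\varepsilon s(x),2x)$. The value at $(t,x)$ minus the prescribed tangent at $(t',x')$ is

$$|x-x'|^2+\varepsilon t\big(s(x)-s(x')\big).$$

By (4.6), this is at least $|x-x'|^2/2$ for a sufficiently small $\varepsilon>0$. The prescribed gradients differ by $\lesssim|x-x'|$, so Theorem 4 applies.

Take $h=1$, and let the $x_i$ be the points $(0,x)$ with $\omega_k=0$ for all $k\ge n$. Their number is $N=\lambda^{-\beta n}$. Since $2^{d-1}\lambda^2<1$, the sum in (4.1) is

$$\lesssim\sum_{k<n}2^{(d-1)(n-k)}\lambda^{-2k}\lesssim\lambda^{-2n}.$$

For large $n$ we may therefore take $\gamma=\lambda^{2n}/n^2$. For this fixed function $f$, Lemma 10 gives

$$G(f)=\lambda^{2n}/n^2,\qquad W(f)^2\gtrsim\lambda^{(2-\beta)n}/n^2.$$

Thus (1.1) forces $p\ge4/(2-\beta)$. As $\lambda\to1/2$, we have $\beta\to d-1$, so $p_2\ge4$ and $p_3=\infty$. Adding variables on which $f$ does not depend gives $p_d=\infty$ for $d>3$. This completes the proof of Theorem 9.

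For comparison, we record what a single partition of the spectrum gives. This is a quantitative form of the method of [4].

**Proposition 13.** *Let $f$ be convex with $M$-Lipschitz gradient on $\mathbb R^d$, and let $0<\beta<2$. Consider a Jensen system on $U$ such that, for every $0<r\le\ell$, the joint spectrum of $A$ is covered by at most $C_0(\ell/r)^\beta$ balls of radius $r$. Then (1.1) holds with $p=4/(2-\beta)$ and $c=c(C_0,\beta)$. For $d\ge3$, no smaller exponent has this property.*

*Proof.* Rescale so that $M=\ell=1$. Then $\|G(f)\|\le1$. Let $G(f)\le\gamma$ with $0<\gamma\le1$, and partition the spectrum into at most $C_0\gamma^{-\beta/2}$ Borel sets $S$ of diameter at most $2\sqrt\gamma$.

Subtract from $f$ its tangent at a point of $S$. Then $f\lesssim\gamma$ and $|\nabla f|^2\lesssim\gamma$ on $S$, while $|\nabla f|^2\le4f$ everywhere by (2.3). Lemma 2(b) shows that the compression of $\sum_jR_{\partial_jf}^*R_{\partial_jf}$ to $S$ has norm $\lesssim\gamma$. By Lemma 2(a), $W(f)^2\lesssim C_0\gamma^{1-\beta/2}$.

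The last assertion follows from Example 12 with $d=3$, in which $\beta$ takes every value in $(0,2)$. □

For a spectrum that fills an interval, Proposition 13 gives $p=4$. For one that fills a planar region, it gives nothing. Corollary 8 improves on both. From three variables on, Example 12 shows that no improvement of the exponent is possible.

## 5. Conclusions

For convex functions with Lipschitz gradient, and operator weights with commuting barycenter, the gradient refinement of Jensen's inequality has a power-type form independent of the Hilbert space exactly when there are at most two variables. In those dimensions it follows from an inequality between the negative and positive parts of the gap that holds for every Lipschitz convex function. The same inequality gives a refinement for nonsmooth strongly convex functions.

The exponents obtained here are not optimized, and the gain of $\kappa_1$ over $1/2$ in our proof is very small. It would be interesting to know whether $p_1=3$, and to find $p_2$. Our three-variable examples exclude every power rate. They do not decide whether a vanishing gap forces $W(f)=0$ in three variables.
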